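\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\nott}{{\sim}}
\newcommand{\ord}{\mathit{order}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\IP}{\mathcal{I}_{\PP}}
\newcommand{\MM}{\mathcal{M}}

\title{A Short Proof of the Minimum Model Theorem for\\
Extensional Higher-order Logic Programming with Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charalambidis, \'Esik and Rondogiannis proved that every program of $\HH$, an extensional
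higher-order language with negation, has a minimum infinite-valued Herbrand model. They also
proved that this model is the least fixed point of the immediate consequence operator, and that
the greatest lower bound of a nonempty set of Herbrand models is a model. We give a short,
self-contained proof of these results. The key observation is that the greatest lower bound of a
set of interpretations is the fixed point of a contraction given by a single formula. Once this
equation is available, Tarski's argument for monotonic functions goes through almost unchanged.
No transfinite construction is needed.
\end{abstract}

\section{Introduction}
In extensional higher-order logic programming~\cite{Wadge91,CHRW13}, a predicate may take
relations as arguments, and it sees only their extensions. Negation makes such predicates
non-monotonic. For example, in the program
\[
\begin{array}{l}
\mbox{\tt overlap(P,Q):-P(X),Q(X).}\\
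\mbox{\tt disjoint(P,Q):-not overlap(P,Q).}
\end{array}
\]
the predicate {\tt disjoint} may cease to hold when its arguments grow. Charalambidis, \'Esik and
Rondogiannis~\cite{CER14} showed that every program of their language $\HH$ nevertheless has a
minimum Herbrand model, provided that one uses the infinite-valued logic and the lexicographic
ordering $\sqsubseteq$ of Rondogiannis and Wadge~\cite{RW05}.

The proof in~\cite{CER14} has three substantial parts. The first is the abstract theory
of~\cite{ER15}, which obtains bounds for $\sqsubseteq$ by one transfinite construction and least
fixed points by another, with two nested levels. The second is a verification of the axioms of
that theory at all higher types. The third is a model intersection theorem, proved by following
the construction of the greatest lower bound through a series of case analyses.

Related work treats these parts abstractly. A general model intersection theorem appears
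in~\cite{ER14}. \'Esik~\cite{Esik15} represents the lattices as inverse limits and then builds
fixed points level by level. Charalambidis, Chatziagapis and Rondogiannis~\cite{CCR20} simplify and
extend the fixed point theory by means of lexicographic lattice structures; this is the latest
simplification known to us.\footnote{We had access only to the abstract of~\cite{CCR20}. Our
comparisons of individual proof steps therefore refer to~\cite{CER14,ER15,Esik15}.}

In this paper we do not build anything level by level. Our contributions are the following:
\begin{itemize}
\item We characterize the greatest lower bound of a set of infinite-valued interpretations by one
      equation, whose right-hand side is a contraction (Theorem~\ref{glb}). We have not seen this
      characterization elsewhere. The model intersection theorem follows from it by one chain of
      inequalities, and the least fixed point theorem by one more paragraph.
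\item We obtain a complete proof of the two main results of~\cite{CER14} (Theorems~2 and~3 there),
      for all programs of $\HH$ and every ordinal $\kappa>0$ indexing the truth values. It assumes
      no result of the above papers and no fixed point theorem. Its only inductions are one on
      types and one on expressions.
\end{itemize}

Contractions have long been used in logic programming~\cite{Fitting94,PR00,HS11}. Typically one
shows that a semantic operator is a contraction for a restricted class of programs. Our
contraction is instead built from a set of interpretations, so the program is unrestricted.

Section~\ref{overview} explains the idea and Section~\ref{theory} states the order-theoretic
results. Sections~\ref{syntax}--\ref{herbrand} recall the language and apply these results to it.
The appendices contain all the proofs.

\section{An Intuitive Overview of the Proposed Proof}\label{overview}
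Recall Tarski's argument~\cite{Tarski55}. Let $f$ be monotonic on a complete lattice, suppose that
$f(s)\leq s$ for all $s\in S$, and let $g=\bigwedge S$. Then $f(g)\leq f(s)\leq s$ for every
$s\in S$, and taking the meet over $s$ gives $f(g)\leq g$.

Negation breaks this argument. The infinite-valued logic has the truth values
$F_0<F_1<\cdots<0<\cdots<T_1<T_0$, and negation sends $F_0$ to $T_1$ and $T_0$ to $F_1$. Take the
program
\[
{\tt r}\leftarrow \nott{\tt p}\wedge\nott{\tt q}
\]
and write interpretations as triples of values for ${\tt p},{\tt q},{\tt r}$. Both
$M=(T_0,F_0,F_1)$ and $N=(F_0,T_0,F_1)$ are models, but their pointwise meet $(F_0,F_0,F_1)$ is not.

Part of the argument survives. Let $s^{\alpha+1}$ be the result of rounding up to $T_{\alpha+1}$
all the values of $s$ that lie strictly between $F_\alpha$ and $T_\alpha$, and let $\delta(g,s)$ be
the first level at which $g$ and $s$ differ. The lexicographic comparison $g\sqsubseteq s$ says
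exactly that $g\leq s^{\delta(g,s)+1}$. If $s$ is a model and $f$ is the immediate consequence
operator, this comparison still implies $f(g)\leq s^{\delta(g,s)+1}$. We can therefore finish as
Tarski does, provided that
\[
g=\bigwedge_{s\in S}s^{\delta(g,s)+1}.
\]
In the example, the solution for $S=\{M,N\}$ is $g=M^1\wedge N^1=(F_0,F_0,T_1)$, which is a model.

The unknown $g$ occurs on both sides of the equation. However, its levels below $\alpha$ determine
the right-hand side up to and including level $\alpha$. The right-hand side is thus a contraction,
and the equation has exactly one solution.

\section{Non-Monotonic Fixed Points from a Contraction}\label{theory}
Fix an ordinal $\kappa>0$. The truth values form the complete chain $V$ given by
\[
F_0<F_1<\cdots<F_\alpha<\cdots<0<\cdots<T_\alpha<\cdots<T_1<T_0\qquad(\alpha<\kappa),
\]
with $\ord(F_\alpha)=\ord(T_\alpha)=\alpha$ and $\ord(0)=+\infty$. For $\alpha\geq\kappa$ we read
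the symbols $F_\alpha$ and $T_\alpha$ as $0$. The following relations are those
of~\cite{RW05,CER14}.

\begin{definition}
For $\alpha<\kappa$ and $u,v\in V$, we write $u\sqsubseteq_\alpha v$ in each of these cases:
\begin{enumerate}
\item $u=v$ and this value has order less than $\alpha$;
\item both values have order at least $\alpha$, and $u=F_\alpha$ or $v=T_\alpha$;
\item both values have order greater than $\alpha$.
\end{enumerate}
For a set $Z$, we extend $\leq$, $\bigwedge$, $\bigvee$ and the preorders $\sqsubseteq_\alpha$
pointwise to $V^Z$. For $x,y\in V^Z$ we write $x\sqsubset_\alpha y$ if $x\sqsubseteq_\alpha y$ and
$y\not\sqsubseteq_\alpha x$. We write $x\sqsubset y$ if $x\sqsubset_\alpha y$ for some
$\alpha<\kappa$, and $x\sqsubseteq y$ if $x\sqsubset y$ or $x=y$. A function that preserves
$\sqsubseteq_\alpha$ is called \emph{$\alpha$-monotonic}.
\end{definition}

\begin{definition}
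Let $x,y\in V^Z$. The \emph{rounding} $x^\alpha$ of $x$ at an ordinal $\alpha$ is obtained by
replacing every value of order at least $\alpha$ by $T_\alpha$; thus $x^\alpha=x$ for
$\alpha\geq\kappa$. If $x\neq y$, then $\delta(x,y)<\kappa$ is the least order of a value $x(z)$ or
$y(z)$ with $x(z)\neq y(z)$. We put $\delta(x,x)=\kappa$.
\end{definition}

The rounding $x^{\alpha+1}$ is the order dual of the slice $x|_\alpha$ of~\cite{ER15}. The next
lemma lists elementary rules of calculation, most of which have counterparts for slices
in~\cite{ER15,Esik15}.

\begin{lemma}\label{rules}
The following hold in $V^Z$.
\begin{enumerate}
\item[(a)] $x\leq x^\alpha$, $(x^\alpha)^\beta=x^{\min\{\alpha,\beta\}}$ and
      $(\bigwedge_j x_j)^\alpha=\bigwedge_j x_j^\alpha$. In particular, rounding preserves $\leq$.
\item[(b)] For $\alpha\leq\kappa$, we have $x^\alpha=y^\alpha$ iff $\alpha\leq\delta(x,y)$. Hence
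      $\delta(x,y)\geq\min\{\delta(x,w),\delta(w,y)\}$.
\item[(c)] For $\alpha<\kappa$, we have $x\sqsubseteq_\alpha y$ iff $x^\alpha=y^\alpha$ and
      $x\leq y^{\alpha+1}$.
\item[(d)] $x\sqsubseteq y$ iff $x\leq y^{\delta(x,y)+1}$. The relation $\sqsubseteq$ is a partial
      order containing $\leq$.
\item[(e)] If $x_j\sqsubseteq_\alpha y_j$ for all $j$, then
      $\bigvee_j x_j\sqsubseteq_\alpha\bigvee_j y_j$,
      $\bigwedge_j x_j\sqsubseteq_\alpha\bigwedge_j y_j$, and
      $x_j^\beta\sqsubseteq_\alpha y_j^\beta$ for all $j$ and $\beta$.
\end{enumerate}
\end{lemma}

\begin{definition}
A set $L\subseteq V^Z$ is \emph{closed} if it contains all roundings of its elements and the
pointwise meets of all its subsets. A function $h:L\to L$ is a \emph{contraction} if
$\delta(h(x),h(y))>\delta(x,y)$ whenever $x\neq y$.
\end{definition}

Here a larger $\delta$ means a smaller distance. The next lemma is a special case of the
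ultrametric Banach theorem of Priess-Crampe~\cite{PC90}. We include a proof, which is the known
argument with nested balls (see, for example,~\cite[Section~2]{Hal11}) with their common point
written as a meet.

\begin{lemma}\label{banach}
Every contraction on a closed set $L\subseteq V^Z$ has exactly one fixed point.
\end{lemma}

The following theorem is the main step of the paper.

\begin{theorem}\label{glb}
Let $L\subseteq V^Z$ be closed. Every $S\subseteq L$ has a greatest lower bound $\bigsqcap S$ in
$(L,\sqsubseteq)$. It is the unique $g\in L$ such that
\begin{equation}\label{key}
g=\bigwedge_{s\in S}s^{\delta(g,s)+1}.
\end{equation}
\end{theorem}

Tarski's argument now yields, for closed sets, the model intersection theorem of~\cite{ER14} and
the fixed point theorem of~\cite{ER15}.

\begin{theorem}\label{tarski}
Let $L\subseteq V^Z$ be closed, let $f:L\to L$ be $\alpha$-monotonic for all $\alpha<\kappa$, and
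let $\Pre(f)=\{x\in L: f(x)\leq x\}$.
\begin{enumerate}
\item[(a)] If $S\subseteq\Pre(f)$, then $\bigsqcap S\in\Pre(f)$.
\item[(b)] The element $m=\bigsqcap\Pre(f)$ is a fixed point of $f$, and $m\sqsubseteq x$ whenever
      $f(x)\sqsubseteq x$.
\end{enumerate}
\end{theorem}

\section{The Syntax of the Language $\HH$}\label{syntax}
We recall the language of~\cite{CER14}. Its base types are $o$ (truth values) and $\iota$
(individuals). The predicate types $\pi$ and the argument types $\rho$ are given by
\[
\pi::=o\mid\rho\to\pi,\qquad\qquad\rho::=\iota\mid\pi.
\]
There are variables and constants of every argument type, and function symbols of the types
$\iota^n\to\iota$ for $n\geq1$.

\begin{definition}
The \emph{expressions} of $\HH$ and their types are generated as follows.
\begin{enumerate}
\item A variable or constant of type $\rho$ has type $\rho$, and $\mathsf{true},\mathsf{false}:o$.
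\item If the $\E_i$ have type $\iota$ and $\mathsf{f}$ is an $n$-ary function symbol, then
      $(\mathsf{f}\,\E_1\cdots\E_n):\iota$ and $(\E_1\approx\E_2):o$.
\item If $\E_1:\rho\to\pi$ and $\E_2:\rho$, then $(\E_1\,\E_2):\pi$.
\item If $\X:\rho$ is a variable and $\E:\pi$, then $(\lambda\X.\E):\rho\to\pi$.
\item If $\E_1,\E_2:\pi$, then $(\E_1\wedge_\pi\E_2):\pi$ and $(\E_1\vee_\pi\E_2):\pi$.
\item If $\X:\rho$ is a variable and $\E:o$, then $(\exists_\rho\X\,\E):o$ and $(\nott\E):o$.
\end{enumerate}
A \emph{program} consists of finitely many clauses $\p\leftarrow_\pi\E$, in which $\p:\pi$ is a
predicate constant and $\E:\pi$ has no free variables.
\end{definition}

\section{The Semantics of the Language $\HH$}\label{semantics}
The definitions of this section are also those of~\cite{CER14}. We give the meaning of types first.

\begin{definition}
Let $D$ be a nonempty set. We put $\sem{o}_D=V$ and $\sem{\iota}_D=D$, and we take each
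$\sqsubseteq_\alpha$ on $D$ to be equality. The set $\sem{\rho\to\pi}_D$ consists of the functions
$\sem{\rho}_D\to\sem{\pi}_D$ that are $\alpha$-monotonic for all $\alpha<\kappa$, with $\leq$ and
$\sqsubseteq_\alpha$ defined pointwise.
\end{definition}

For $\rho=\iota$ this admits all functions, as in~\cite{CER14}. If
$\pi=\rho_1\to\cdots\to\rho_n\to o$, uncurrying identifies $\sem{\pi}_D$ with a subset of $V^Z$,
where $Z=\sem{\rho_1}_D\times\cdots\times\sem{\rho_n}_D$. The relations $\leq$ and
$\sqsubseteq_\alpha$ on $\sem{\pi}_D$ are then those of $V^Z$.

\begin{lemma}\label{types}
For every predicate type $\pi$, the set $\sem{\pi}_D$ is closed under roundings and under arbitrary
pointwise meets and joins.
\end{lemma}

In particular, $(\sem{\pi}_D,\leq)$ is a complete lattice whose meets and joins are the pointwise
ones.

\begin{definition}
An \emph{interpretation} $I$ over $D$ assigns an element of $\sem{\rho}_D$ to each constant
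$\mathsf{c}:\rho$, and a function $D^n\to D$ to each $n$-ary function symbol. A \emph{state} $\eta$
over $D$ assigns an element of $\sem{\rho}_D$ to each variable $\X:\rho$. The meaning
$\sem{\E}_\eta(I)$ is defined as follows, where we omit the argument $I$ and let $a$ range over
$\sem{\rho}_D$ for $\X:\rho$.
\begin{align*}
\sem{\mathsf{true}}_\eta&=T_0 & \sem{\mathsf{false}}_\eta&=F_0\\
\sem{\mathsf{c}}_\eta&=I(\mathsf{c}) & \sem{\X}_\eta&=\eta(\X)\\
\sem{\E_1\,\E_2}_\eta&=\sem{\E_1}_\eta(\sem{\E_2}_\eta) &
\sem{\mathsf{f}\,\E_1\cdots\E_n}_\eta&=I(\mathsf{f})(\sem{\E_1}_\eta,\ldots,\sem{\E_n}_\eta)\\
\sem{\E_1\wedge_\pi\E_2}_\eta&=\sem{\E_1}_\eta\wedge\sem{\E_2}_\eta &
\sem{\E_1\vee_\pi\E_2}_\eta&=\sem{\E_1}_\eta\vee\sem{\E_2}_\eta\\
\sem{\lambda\X.\E}_\eta&=\lambda a.\sem{\E}_{\eta[\X/a]} &
\sem{\exists_\rho\X\,\E}_\eta&=\textstyle\bigvee_a\sem{\E}_{\eta[\X/a]}
\end{align*}
The value $\sem{\E_1\approx\E_2}_\eta$ is $T_0$ if $\sem{\E_1}_\eta=\sem{\E_2}_\eta$, and $F_0$
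otherwise. Finally $\sem{\nott\E}_\eta=\nott\sem{\E}_\eta$, where $\nott F_\alpha=T_{\alpha+1}$,
$\nott T_\alpha=F_{\alpha+1}$ and $\nott0=0$.\footnote{When $\kappa$ is a successor, this clause
mentions $T_\kappa$ and $F_\kappa$, which~\cite{CER14} leaves undefined. By our convention both
are $0$. For limit $\kappa$ the question does not arise.}
\end{definition}

We drop $\eta$ when $\E$ has no free variables. For states over $D$, we write
$\eta\sqsubseteq_\alpha\theta$ if $\eta(\X)\sqsubseteq_\alpha\theta(\X)$ for all variables $\X$. For
interpretations over $D$ that agree on function symbols, we write $I\sqsubseteq_\alpha J$ if
$I(\mathsf{c})\sqsubseteq_\alpha J(\mathsf{c})$ for all constants $\mathsf{c}$. The next lemma merges
Lemmas~3 and~5 of~\cite{CER14}. As there, its proof is the usual induction for a logical relation.

\begin{lemma}\label{expressions}
Let $\E:\rho$ be an expression, and let $I,J$ be interpretations and $\eta,\theta$ be states
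over~$D$.
\begin{enumerate}
\item[(a)] $\sem{\E}_\eta(I)$ is defined and belongs to $\sem{\rho}_D$.
\item[(b)] If $\alpha<\kappa$, $I\sqsubseteq_\alpha J$ and $\eta\sqsubseteq_\alpha\theta$, then
      $\sem{\E}_\eta(I)\sqsubseteq_\alpha\sem{\E}_\theta(J)$.
\end{enumerate}
\end{lemma}

\section{Minimum Herbrand Models for $\HH$}\label{herbrand}
Given a program $\PP$, we keep only the constants and function symbols that occur in it, adding one
individual constant if there is none.

\begin{definition}
The \emph{Herbrand universe} $U_\PP$ is the set of variable-free expressions of type $\iota$. A
\emph{Herbrand interpretation} is an interpretation over $U_\PP$ in which each of these expressions
denotes itself. The set of Herbrand interpretations is denoted by $\IP$. An element $M\in\IP$ is a
\emph{Herbrand model} of $\PP$ if $\sem{\E}(M)\leq M(\p)$ for every clause $\p\leftarrow_\pi\E$ of
$\PP$. The \emph{immediate consequence operator} is given by
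\[
T_\PP(I)(\p)=\bigvee\{\sem{\E}(I):(\p\leftarrow_\pi\E)\in\PP\}.
\]
\end{definition}

A Herbrand interpretation $I$ is determined by the truth values $I(\p)\,a_1\cdots a_n$. We may thus
regard $\IP$ as a subset of $V^Z$, where $Z$ is the set of tuples $(\p,a_1,\ldots,a_n)$ with
$\p:\rho_1\to\cdots\to\rho_n\to o$ and $a_i\in\sem{\rho_i}_{U_\PP}$. The inherited relations $\leq$,
$\sqsubseteq_\alpha$ and $\sqsubseteq$ are exactly those of~\cite{CER14}. The two main theorems of
that paper are now instances of Theorem~\ref{tarski}.

\begin{theorem}[Model Intersection Theorem]\label{intersection}
Every nonempty set $\MM$ of Herbrand models of a program $\PP$ has a greatest lower bound
$\bigsqcap\MM$ in $(\IP,\sqsubseteq)$, and this bound is a Herbrand model of $\PP$.
\end{theorem}

\begin{theorem}[Least Fixed Point Theorem]\label{least}
For every program $\PP$, the operator $T_\PP$ has a $\sqsubseteq$-least fixed point $M_\PP$. If $\MM$
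is the set of all Herbrand models of $\PP$, then $M_\PP=\bigsqcap\MM$, and $M_\PP$ is the unique
$\sqsubseteq$-minimum element of $\MM$.
\end{theorem}

The savings over the original proof can be located precisely. Lemma~\ref{banach} and
Theorem~\ref{glb} replace the transfinite construction of bounds in~\cite[Section~4]{ER15}.
Theorem~\ref{tarski}(a) replaces the case analyses of~\cite[Appendix~C]{CER14}.
Theorem~\ref{tarski}(b) replaces the nested iteration of~\cite[Section~6]{ER15}, as well as the
level-by-level choice of fixed points in~\cite{Esik15}. Finally, Lemma~\ref{types} replaces the
verification of the axioms for function spaces in~\cite[Appendix~A]{CER14}.

\section{Future Work}
We have derived the minimum model semantics of $\HH$ from equation~\eqref{key}.
Theorems~\ref{glb} and~\ref{tarski} concern closed sets of $V$-valued functions. This is all that
$\HH$ requires, but we have not reproved the abstract theorems of~\cite{ER15,CCR20} under their own
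axioms. It would be interesting to know whether an analogue of~\eqref{key} holds in that generality.

\begin{thebibliography}{99}

\bibitem{CCR20}
A.~Charalambidis, G.~Chatziagapis and P.~Rondogiannis.
A fixed point theorem on lexicographic lattice structures.
In \emph{Proceedings of LICS 2020}, 301--311. ACM, 2020.

\bibitem{CER14}
A.~Charalambidis, Z.~\'Esik and P.~Rondogiannis.
Minimum model semantics for extensional higher-order logic programming with negation.
\emph{Theory and Practice of Logic Programming} 14 (2014), 725--737. arXiv:1405.3792.

\bibitem{CHRW13}
A.~Charalambidis, K.~Handjopoulos, P.~Rondogiannis and W.~W.~Wadge.
Extensional higher-order logic programming.
\emph{ACM Transactions on Computational Logic} 14(3), 2013.

\bibitem{Esik15}
Z.~\'Esik. A representation theorem for stratified complete lattices. arXiv:1503.05124, 2015.

\bibitem{ER14}
Z.~\'Esik and P.~Rondogiannis.
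Theorems on pre-fixed points of non-monotonic functions with applications in logic programming and
formal grammars. In \emph{Proceedings of WoLLIC 2014}. Springer, 2014.

\bibitem{ER15}
Z.~\'Esik and P.~Rondogiannis. A fixed point theorem for non-monotonic functions.
\emph{Theoretical Computer Science} 574 (2015), 18--38. arXiv:1402.0299.

\bibitem{Fitting94}
M.~Fitting. Metric methods: three examples and a theorem.
\emph{Journal of Logic Programming} 21 (1994), 113--127.

\bibitem{Hal11}
I.~Halupczok. Non-Archimedean Whitney stratifications. arXiv:1109.5886, 2011.

\bibitem{HS11}
P.~Hitzler and A.~Seda. \emph{Mathematical Aspects of Logic Programming Semantics}. CRC Press, 2011.

\bibitem{PC90}
S.~Priess-Crampe. Der Banachsche Fixpunktsatz f\"ur ultrametrische R\"aume.
\emph{Results in Mathematics} 18 (1990), 178--186.

\bibitem{PR00}
S.~Priess-Crampe and P.~Ribenboim. Ultrametric spaces and logic programming.
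\emph{Journal of Logic Programming} 42 (2000), 59--70.

\bibitem{RW05}
P.~Rondogiannis and W.~W.~Wadge.
Minimum model semantics for logic programs with negation-as-failure.
\emph{ACM Transactions on Computational Logic} 6 (2005), 441--467.

\bibitem{Tarski55}
A.~Tarski. A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific Journal of Mathematics} 5 (1955), 285--309.

\bibitem{Wadge91}
W.~W.~Wadge. Higher-order Horn logic programming.
In \emph{Proceedings of the International Symposium on Logic Programming}, 289--303. MIT Press, 1991.

\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{rules} and~\ref{banach}}

\begin{proof}[Proof of Lemma~\ref{rules}]
Parts (a) and (c) can be checked on single truth values $u,v$.

(a) The first two rules are immediate. For the third, let $u_\alpha$ be $F_\alpha$ if
$\ord(u)\geq\alpha$, and $u$ otherwise. The inequalities $u\leq v^\alpha$ and $u_\alpha\leq v$ both
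say that $u\leq v$ or $u,v\in[F_\alpha,T_\alpha]$. So rounding is a right adjoint and preserves
meets. From (a) we also get that $x\leq y^\beta$ iff $x^\beta\leq y^\beta$, which we use below.

(b) Two distinct values have the same rounding at $\alpha$ iff both have order at least $\alpha$.
This gives the equivalence, and the inequality follows by transitivity of equality.

(c) Both sides hold if $u=v$. Both fail if $u\neq v$ and one of the values has order less than
$\alpha$. On $[F_\alpha,T_\alpha]$ we always have $u^\alpha=v^\alpha$, and both
$u\sqsubseteq_\alpha v$ and $u^{\alpha+1}\leq v^{\alpha+1}$ describe the preorder with the three
classes $\{F_\alpha\}<[F_{\alpha+1},T_{\alpha+1}]<\{T_\alpha\}$.

(d) By (c),
\begin{equation}\label{strict}
x\sqsubset_\alpha y\quad\text{iff}\quad x^\alpha=y^\alpha\ \text{ and }\ x^{\alpha+1}<y^{\alpha+1},
\end{equation}
where $<$ means $\leq$ and $\neq$. By (b), this says that $\alpha=\delta(x,y)$ and
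$x\leq y^{\alpha+1}$. The formula for $\sqsubseteq$ follows when $x\neq y$, and it is trivial when
$x=y$. By (a), it shows that $\sqsubseteq$ contains $\leq$. By~\eqref{strict} and (a), the relation
$\sqsubset$ is irreflexive, and $x\sqsubset_\alpha y\sqsubset_\beta w$ implies
$x\sqsubset_{\min\{\alpha,\beta\}}w$.

(e) Since $x\leq y^{\alpha+1}$ implies $x^\alpha\leq y^\alpha$, part (c) says that
$x\sqsubseteq_\alpha y$ iff $x\leq y^{\alpha+1}$ and $y\leq x^\alpha$. It therefore suffices that the
three operations preserve each relation $x\leq y^\gamma$. If $x_j\leq y_j^\gamma$ for all $j$, then
(a) gives
\[
\textstyle\bigvee_jx_j\leq(\bigvee_jy_j)^\gamma,\qquad
\bigwedge_jx_j\leq(\bigwedge_jy_j)^\gamma,\qquad
x_j^\beta\leq(y_j^\gamma)^\beta=(y_j^\beta)^\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{banach}]
Let $h$ be the contraction and put $r(x)=\delta(x,h(x))$. By Lemma~\ref{rules}(b), we have
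$\delta(x,y)\geq\min\{r(x),\delta(h(x),h(y)),r(y)\}$. Unless $x=y$, the middle term exceeds
$\delta(x,y)$. Hence $\delta(x,y)\geq\min\{r(x),r(y)\}$ for all $x,y\in L$.

Let $g=\bigwedge_{y\in L}y^{r(y)}$, which lies in $L$. For every $x\in L$, Lemma~\ref{rules}(a,b)
gives
\[
g^{r(x)}=\bigwedge_{y\in L}y^{\min\{r(x),r(y)\}}=\bigwedge_{y\in L}x^{\min\{r(x),r(y)\}}=x^{r(x)},
\]
where the last step holds because the term with $y=x$ is the least one. Thus
$\delta(g,x)\geq r(x)$. For $x=h(g)$ this reads $\delta(g,h(g))\geq\delta(h(g),h(h(g)))$, which
forces $g=h(g)$. Two distinct fixed points would violate the definition of a contraction.
\end{proof}

\section{Proofs of Theorems~\ref{glb} and~\ref{tarski}}

\begin{proof}[Proof of Theorem~\ref{glb}]
Since $L$ is closed, we can define $h:L\to L$ by
\[
h(x)=\bigwedge_{s\in S}s^{\delta(x,s)+1}.
\]
Let $x,y\in L$ and $\alpha=\delta(x,y)$. By Lemma~\ref{rules}(b), we have
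$\min\{\alpha,\delta(x,s)\}=\min\{\alpha,\delta(y,s)\}$ for every $s$. Hence, by
Lemma~\ref{rules}(a),
\begin{equation}\label{contract}
h(x)^{\alpha+1}=\bigwedge_{s\in S}s^{\min\{\alpha,\delta(x,s)\}+1}=h(y)^{\alpha+1}.
\end{equation}
So $h$ is a contraction, and by Lemma~\ref{banach} it has a unique fixed point $g$.

By Lemma~\ref{rules}(d), an element $x\in L$ is a $\sqsubseteq$-lower bound of $S$ iff $x\leq h(x)$.
In particular $g$ is a lower bound. If $x$ is any lower bound and $\alpha=\delta(x,g)$,
then~\eqref{contract} gives
\[
x\leq h(x)\leq h(x)^{\alpha+1}=h(g)^{\alpha+1}=g^{\alpha+1},
\]
that is, $x\sqsubseteq g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tarski}]
By $\alpha$-monotonicity and Lemma~\ref{rules}(c),
\begin{equation}\label{mono}
x\sqsubseteq_\alpha y\quad\text{implies}\quad f(x)\leq f(y)^{\alpha+1}.
\end{equation}

(a) Let $g=\bigsqcap S$. We may assume that $g\notin S$. For each $s\in S$ we then have
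$g\sqsubset_{\delta(g,s)}s$, so~\eqref{mono} gives
\[
f(g)\leq f(s)^{\delta(g,s)+1}\leq s^{\delta(g,s)+1}.
\]
Taking the meet over $s$ and using~\eqref{key}, we obtain $f(g)\leq g$.

(b) We claim that $f(x)\sqsubset x$ implies $m\sqsubset x$. Suppose that $f(x)\sqsubset_\alpha x$,
and let $y=f(x)^{\alpha+1}\in L$. Since $y$ and $f(x)$ have the same roundings at $\alpha$ and at
$\alpha+1$, we get $y\sqsubset_\alpha x$ from~\eqref{strict}. Now~\eqref{mono} gives
$f(y)\leq f(x)^{\alpha+1}=y$. Hence $m\sqsubseteq y\sqsubset x$, as claimed.

By (a) we have $f(m)\leq m$, and so $f(m)\sqsubseteq m$. The claim excludes $f(m)\sqsubset m$, so
$f(m)=m$. Finally, if $f(x)\sqsubseteq x$, then either the claim applies or $f(x)=x$ and
$x\in\Pre(f)$. In both cases $m\sqsubseteq x$.
\end{proof}

\section{Proofs of Lemmas~\ref{types} and~\ref{expressions}}

\begin{proof}[Proof of Lemma~\ref{types}]
We use induction on the type; the case of $o$ is trivial. Let $f$ be obtained from elements $f_j$ of
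$\sem{\rho\to\pi}_D$ by a rounding, a meet or a join. Each $f(a)$ is obtained from the $f_j(a)$ by
the same operation, so it lies in $\sem{\pi}_D$ by induction. If $a\sqsubseteq_\alpha b$, then
$f_j(a)\sqsubseteq_\alpha f_j(b)$ for all $j$, and Lemma~\ref{rules}(e) gives
$f(a)\sqsubseteq_\alpha f(b)$. Thus $f\in\sem{\rho\to\pi}_D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{expressions}]
We prove both parts together by induction on $\E$, for all $I,J,\eta,\theta$ and $\alpha$. Variables,
constants, $\mathsf{true}$ and $\mathsf{false}$ are immediate. So are function symbols and $\approx$,
because $\sqsubseteq_\alpha$ is equality on $D$.

\smallskip\noindent\emph{Cases $\wedge_\pi$, $\vee_\pi$ and $\exists_\rho$:}
Part (a) follows from Lemma~\ref{types}, and part (b) from Lemma~\ref{rules}(e). For $\exists_\rho$,
the induction hypothesis is applied to $\eta[\X/a]\sqsubseteq_\alpha\theta[\X/a]$ for each $a$.

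\smallskip\noindent\emph{Case $(\nott\E_1)$:}
Part (a) is clear. If $u\sqsubseteq_\alpha v$ and $u\neq v$, then both values have order at least
$\alpha$, so their negations have order greater than $\alpha$. Hence $u\sqsubseteq_\alpha v$ always
implies $\nott u\sqsubseteq_\alpha\nott v$, which gives (b).

\smallskip\noindent\emph{Case $(\E_1\,\E_2)$:}
Part (a) is clear. Let $f,a$ be the meanings of $\E_1,\E_2$ under $I,\eta$, and let $f',a'$ be their
meanings under $J,\theta$. By induction, $f$ is $\alpha$-monotonic, $a\sqsubseteq_\alpha a'$ and
$f\sqsubseteq_\alpha f'$. Therefore $f(a)\sqsubseteq_\alpha f(a')\sqsubseteq_\alpha f'(a')$.

\smallskip\noindent\emph{Case $(\lambda\X.\E_1)$:}
The function $a\mapsto\sem{\E_1}_{\eta[\X/a]}(I)$ has values of the right type by (a) for $\E_1$. It
is $\alpha$-monotonic for every $\alpha$ by (b) for $\E_1$, since $a\sqsubseteq_\alpha b$ implies
$\eta[\X/a]\sqsubseteq_\alpha\eta[\X/b]$. This proves (a). Part (b) follows from (b) for $\E_1$,
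applied to $\eta[\X/a]\sqsubseteq_\alpha\theta[\X/a]$ for each $a$.
\end{proof}

\section{Proofs of Theorems~\ref{intersection} and~\ref{least}}

\begin{proof}
By Lemma~\ref{types}, the set $\IP\subseteq V^Z$ is closed, so Theorem~\ref{glb} provides all
greatest lower bounds in $(\IP,\sqsubseteq)$. By Lemmas~\ref{types} and~\ref{expressions}(a), the
operator $T_\PP$ maps $\IP$ to itself. By Lemmas~\ref{expressions}(b) and~\ref{rules}(e), it is
$\alpha$-monotonic for all $\alpha<\kappa$. Since $T_\PP(I)(\p)$ is the join of the meanings of the
bodies of the clauses for $\p$, the Herbrand models of $\PP$ are exactly the elements of
$\Pre(T_\PP)$.

Theorem~\ref{intersection} is now Theorem~\ref{tarski}(a). By Theorem~\ref{tarski}(b), the element
$M_\PP=\bigsqcap\Pre(T_\PP)$ is the $\sqsubseteq$-least fixed point of $T_\PP$. It is a Herbrand
model and a lower bound of all Herbrand models, so it is their unique minimum. This proves
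Theorem~\ref{least}.
\end{proof}

\end{document}
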